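# Beyond Graph Resistance in Learning from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $n$ item qualities in the Bradley–Terry–Luce model when each edge of a fixed graph is compared $k$ times. Hendrickx, Olshevsky and Saligrama showed that, for large $k$, the squared relative error is of order $\Omega/k$, where $\Omega$ is a graph resistance. We show that this rate can be beaten under their assumption that quality ratios are bounded. Resistance is a sum of contributions from the time scales of a random walk. We prove, for every graph, a bound that involves only the largest contribution $\Pi$ and is essentially $\sqrt{\Pi/k}\,\log\log n$. Together with a lower bound, this determines the minimax risk on binary trees and two-dimensional grids up to a factor $\log\log n$, for $k\ge 1$ and $k\gtrsim\log n$ respectively. On the binary tree, the error vanishes once $k\gg(\log\log n)^2$, although the resistance is of order $\log n$. We also find the optimal dependence of the resistance bounds on skewness.

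## 1 Introduction

In learning from pairwise comparisons, two items that never meet must be compared through intermediaries. Noise accumulates along the way, and effective resistance measures the accumulation. It is the variance that appears in the Cramér–Rao bound, and it gives the minimax rate when the graph is fixed and the number of comparisons tends to infinity.

This paper asks whether resistance still determines the error when the graph is large and the number of comparisons is moderate. It does not. The standard assumption that qualities have bounded ratios carries information that least squares ignores. *We construct an estimator that uses this information to stop the noise from accumulating over the scales of the graph.* Its worst-case error can tend to zero while the resistance rate tends to infinity.

### 1.1 Formal problem statement

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices. Item $x$ has an unknown weight $w_x>0$. Each edge $(x,y)$ is compared $k$ times, all comparisons are independent, and $x$ wins each one with probability $w_x/(w_x+w_y)$.

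As in [1], we assume $\max_{x,y}w_x/w_y\le b$, and we call $b\ge2$ the skewness. The minimax risk is
$$
\mathcal R(G,b,k)=\inf_{\widehat W}\ \sup_w\ \mathbb E\sin^2(\widehat W,w).
$$
Estimators may be randomized and may depend on $b$.

Write $\Omega_{xy}$ for the effective resistance with unit resistors on the edges. Let $\Omega_{\max}$ be its maximum and let $\Omega_{\rm avg}=n^{-2}\sum_{x,y}\Omega_{xy}$. Let $E_{\max}$ be the maximum, over $x,y$, of the number of edges that lie on simple paths from $x$ to $y$.

### 1.2 Literature review

Negahban, Oh and Shah [3] bounded the relative error in terms of a spectral gap. Shah et al. [4] gave upper and lower minimax bounds for bounded scores in terms of Laplacian eigenvalues.

The closest work is that of Hendrickx, Olshevsky and Saligrama [1]. At a constant confidence level, their main theorem gives
$$
\sin^2(\widehat W,w)\lesssim \frac{\min(b^2\Omega_{\max},\,b^4\Omega_{\rm avg})}{k}
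\qquad\text{when } k\gtrsim E_{\max}\log^2n+b^2\Omega_{\max}. \tag{1}
$$
They proved a lower bound of order $\Omega_{\rm avg}/k$ for large $k$. They conjectured that $b\,\Omega_{\rm avg}/k$ is the optimal squared error, and asked for a nonasymptotic theory. Their later paper [2] studies the minimax rate for large $k$ through weighted least squares.

Chen [5] and Han, Luo and Xu [6] proved resistance bounds for the pairwise errors of maximum likelihood. Yang and Ma [7] proved entrywise bounds in terms of algebraic connectivity. To our knowledge, no earlier general upper bound goes below the resistance rate, apart from the trivial bound $\sin^2\le1$.

We borrow several tools. Huber [8] turns coin flips into Gamma variables with a Poisson clock. Lou, Bresler and Pananjady [9] use nearly positive signed kernels to transform noise distributions. Our Gaussian shift is the rooted-measure construction from multiplicative chaos [10]. Truncated variation is due to Łochowski [11], and our crossing estimate is in the spirit of Dubins [12].

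### 1.3 Our approach

Put $\beta=\log b$ and normalize $w$ so that $\theta=\log w\in[0,\beta]^n$. Let $B$ be the $n\times|E|$ incidence matrix and $L=BB^T$ the Laplacian. Write $p_t=e^{-tL}$ and $h_t(x,y)=p_t(x,y)-1/n$. Then
$$
L^\dagger_{xx}=\int_0^\infty t\,h_t(x,x)\,\frac{dt}{t},\qquad
\Omega_{\rm avg}=\frac2n\operatorname{tr}L^\dagger .
$$
We replace this integral over scales by a supremum, and define the **peak resistance**
$$
\Pi(x)=\sup_{t>0}\ t\,h_t(x,x).
$$
Its maximum and average over $x$ are $\Pi_{\max}$ and $\Pi_{\rm avg}$. Since $h_t(x,x)$ decreases in $t$, we have $\Pi(x)\le L^\dagger_{xx}$. Hence $\Pi_{\max}\le\Omega_{\max}$ and $\Pi_{\rm avg}\le\Omega_{\rm avg}/2$.

The idea is to zoom in on a random vertex. The local mean of $\theta$ then evolves as a martingale. A local soft maximum of $\theta$ is bounded and nearly monotone, so it makes few appreciable moves. The difference between these two processes can be estimated from local data. Requiring the same behavior of a candidate vector leaves its error martingale little room to move.

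**Step 1: least squares.** Put
$$
r=\lfloor k/(4b)\rfloor,\qquad s^2=120/r,\qquad \lambda_0=r/(10^4\beta).
$$
Lemma 1 converts the comparisons on each edge $e=(x,y)$ into a variable $Y_e$ that is very nearly $N(\theta_x-\theta_y,s^2)$. Set
$$
Z=L^\dagger BY,\qquad u_x=B^TL^\dagger\mathbf e_x,
$$
so that $Z_x=\langle u_x,Y\rangle$.

**Step 2: zooming in.** Choose $\tau\in[2\Pi_{\rm avg},2\Pi_{\max}]$ and let $U=\{x:\Pi(x)\le\tau\}$. Then $|U|\ge n/2$. Independently of the data, let $(X_t)$ be the walk with generator $-L$, started at a uniform vertex $X=X_0$ of $U$.

Put $t_j=2^{1-j}n\tau$ for $1\le j\le J-1$, where $J-1$ is the first index at which this number is at most $1/n$. Put $t_J=0$. Since $\tau\le2n$, we have $J=O(\log n)$. Let $\mathcal F_j=\sigma(X_{t_1},\dots,X_{t_j})$, with $\mathcal F_0$ trivial, and let $\mu_j$ be the law of $X$ given $\mathcal F_j$. Write
$$
\mu_jf=\sum_y\mu_j(y)f_y,\qquad \mu f=(\mu_jf)_{j=0}^J,\qquad
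\bar u_j=\mu_ju,\qquad v_{j,y}=u_y-\bar u_j .
$$
With the absolute constant $C_1$ of Lemma 2, set
$$
\lambda=\min\Big\{\lambda_0,\frac1{s\sqrt{C_1\tau}}\Big\},\qquad
\alpha=\lambda s,\qquad \eta=\frac{2+\log J}{\lambda}.
$$
Our estimate of the soft maximum minus the mean is
$$
O_j=\frac1\lambda\log\sum_y\mu_j(y)
\exp\Big(\lambda(Z_y-\mu_jZ)+\alpha^2\langle v_{j,y},v_{j,X}\rangle-\frac{\alpha^2}2\|v_{j,y}\|^2\Big). \tag{2}
$$

**Step 3: a convex program.** For a sequence $a=(a_0,\dots,a_J)$, define
$$
\mathrm{TV}_\eta(a)=\max_{j_0<j_1<\cdots}\sum_i\big(|a_{j_i}-a_{j_{i-1}}|-\eta\big)_+,
\qquad
S_\eta(a)=\sum_{j=1}^J\big(|a_j-a_{j-1}|-\eta\big)_+ .
$$
Let $\hat\theta$ be the minimizer of least norm, over $\vartheta\in[0,\beta]^n$, of the convex function
$$
\Phi(\vartheta)=\mathbb E_{\rm walk}\Big[\eta\,\mathrm{TV}_{3\eta}(O+\mu\vartheta)+\beta\,S_\eta\big(\mu(Z-\vartheta)\big)\Big]. \tag{3}
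$$
The expectation is over the walk alone. The estimator is $\widehat W=e^{\hat\theta}$.

### 1.4 Our contribution

Throughout, $\Lambda=\log\log(16n)$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $G$, every $b\ge2$ and every $k\ge Cb\log(bE_{\max})$, the following three bounds hold:*
$$
\mathcal R(G,b,k)\le Cb^4\Lambda\left(\sqrt{\frac{\Pi_{\max}}k}+\frac1k\right), \tag{4}
$$
$$
\mathcal R(G,b,k)\le Cb^4\left(\Big(\frac{\Lambda^2\,\Pi_{\rm avg}}k\Big)^{1/3}+\frac\Lambda k\right), \tag{5}
$$
$$
\mathcal R(G,b,k)\le C\,\frac{\min(b\,\Omega_{\max},\ b^3\Omega_{\rm avg})}{k}. \tag{6}
$$

Bounds (4) and (5) are the main result, and they are attained by (3). For fixed $b$ and under the hypothesis of the theorem, they give consistency whenever $k\gg\Lambda^2\Pi_{\rm avg}+\Lambda$, whatever the resistance. Bound (6) needs only Step 1, and it removes a factor $b$ from both terms of (1).

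The bounds also hold with probability $1-\delta$, for $\delta\le e^{-1}$, if $k$ is replaced throughout by $k/\log(1/\delta)$. This is the usual median argument for the metric $|\sin|$: split the comparisons into $O(\log(1/\delta))$ batches and select the estimate with the least median distance to the others.

To state the lower bounds, let $T(D,m)$ be the complete binary tree of depth $D\ge1$ with each edge replaced by a path of $m\ge1$ edges.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) Let $G=T(D,m)$, or let $G$ be the square grid on $n\ge16$ vertices, in which case put $m=1$ and $D=\lfloor\log_{16}n\rfloor$. Then $\Pi_{\max}\le Cm$ and $cmD\le\Omega_{\rm avg}\le\Omega_{\max}\le CmD$. For all $b\ge2$ and $k\ge1$,*
$$
\mathcal R(G,b,k)\ge c\min\Big\{1,\ \sqrt{\frac mk},\ \frac{mD}k\Big\}.
$$

*(b) For every $b\ge2$ there is a graph with $\Omega_{\max}\le2$ and $\Omega_{\rm avg}\le C/b^2$ on which $\mathcal R(G,b,k)\ge cb/k$ for all $k\ge b$.*

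For fixed $b$, part (a) shows that the minimum of (4), (6) and the trivial bound is optimal on these families up to the factor $\Lambda$. In particular, the square root in (4) is necessary. Part (b) shows that both powers of $b$ in (6) are optimal, so the rate conjectured in [1] does not hold in general.

### 1.5 Comparison to previous work

The table compares squared errors for fixed $b$, with constants omitted.

| Graph | Bound (1) | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Binary tree | $\frac{\log n}k$, for $k\ge\log^3n$ | $\min\{\frac{\log n}k,\frac\Lambda{\sqrt k}\}$, for all $k$ | $\min\{\frac{\log n}k,\frac1{\sqrt k}\}$ |
| 2D grid | $\frac{\log n}k$, for $k\ge n\log^2n$ | $\min\{\frac{\log n}k,\frac\Lambda{\sqrt k}\}$, for $k\ge\log n$ | $\min\{\frac{\log n}k,\frac1{\sqrt k}\}$ |
| $T(D,m)$ | $\frac{mD}k$, for $k\ge mD\log^2n$ | $\min\{\frac{mD}k,\Lambda\sqrt{\frac mk}\}$, for $k\ge\log(2mD)$ | $\min\{1,\frac{mD}k,\sqrt{\frac mk}\}$ |

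On the binary tree, the hypothesis of Theorem 1 is $k\gtrsim\log\log n$, and the listed bound is trivial for smaller $k$.

Even if the resistance bound were valid for every $k$, it would need $k\gg\log n$ to give vanishing error on the binary tree. Theorem 1 needs only $k\gg(\log\log n)^2$. On the grid with $k=C\log n$, the resistance bound is a constant, whereas the minimax risk is $(\log n)^{-1/2+o(1)}$. There is no conflict with the lower bounds of [1, 2], which concern much larger $k$.

### 1.6 Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is Euclidean, and
$$
\operatorname{var}(f)=\min_{a\in\mathbb R}\frac1n\|f-a\mathbf 1\|^2,\qquad
\mathcal E(f)=f^TLf,\qquad \varepsilon=e^{-r/1000}.
$$
We have $\langle u_x,u_y\rangle=L^\dagger_{xy}=\int_0^\infty h_t(x,y)\,dt$.

The vector $u_x-u_y$ is the unit electric current from $x$ to $y$, and its squared norm is $\Omega_{xy}$. It is an acyclic unit flow, so its entries are at most $1$ in absolute value and at most $E_{\max}$ of them are nonzero (compare [1, Lemma 4]). Every average $v$ of such currents therefore satisfies
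$$
\|v\|_\infty\le1,\qquad \|v\|_1\le E_{\max}. \tag{7}
$$
This applies to $v_{j,y}$ and to $\bar u_j-\bar u_{j-1}$.

## 2 Proof of the algorithm performance (Theorem 1)

We assume throughout that $r\ge C\log(bE_{\max})$ with $C$ sufficiently large. The first lemma, proved in Supplement C, supplies the edge variables.

**Lemma 1.** *A randomized rule that does not depend on $\theta$ turns the comparisons on each edge $e=(x,y)$ into a variable*
$$
Y_e=\theta_x-\theta_y+sg_e+\Delta_e .
$$
*On a suitable probability space, the pairs $(g_e,\Delta_e)$ are independent across edges, $g_e\sim N(0,1)$, and*
$$
\mathbb E\Big[e^{asg_e-a^2s^2/2}\big(e^{\lambda_0|\Delta_e|}-1\big)\Big]\le\varepsilon
\qquad\text{for all }|a|\le\lambda_0. \tag{8}
$$

Consequently,
$$
Z_x=\theta_x-\frac1n\sum_y\theta_y+\langle u_x,sg+\Delta\rangle. \tag{9}
$$

The next lemma is the only place where peak resistance enters. It says that each stage of the zoom sees a resistance of order $\tau$.

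**Lemma 2.** *Let $X'_j$ have law $\mu_j$, independently of $X$ given $\mathcal F_j$. There is an absolute constant $C_1$ such that*
$$
\mathbb E\exp\frac{|\langle v_{j,X},v_{j,X'_j}\rangle|}{C_1\tau}\le2\quad(0\le j\le J),
\qquad
\mathbb E\exp\frac{\|\bar u_j-\bar u_{j-1}\|^2}{C_1\tau}\le2\quad(1\le j\le J).
$$

*Proof.* Let $d_\rho(x,y)=h_\rho(x,x)+h_\rho(y,y)-2h_\rho(x,y)$. Given $t>0$, define on $U\times U$
$$
\psi_\rho=\begin{cases}\rho\,|h_\rho|/\tau,&\rho\le t,\\ \rho\, d_\rho/(4\tau),&\rho>t,\end{cases}
\qquad
\Psi_t=\int_0^\infty\psi_\rho\,\frac{d\rho}\rho .
$$
Since $h_\rho$ is positive semidefinite, $0\le\psi_\rho\le1$. In particular, $|\Psi_{2t}-\Psi_t|\le\log2$. Using the integral formula for $\langle u_x,u_y\rangle$, with polarization for $\rho>t$, we get
$$
|\langle u_x-u_y,u_{x'}-u_{y'}\rangle|
\le2\tau\big[\Psi_t(x,x')+\Psi_t(x,y')+\Psi_t(y,x')+\Psi_t(y,y')\big]. \tag{10}
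$$

Take $t=t_j$ for $1\le j<J$, take $t=t_1$ for $j=0$, and take $t=t_{J-1}$ for $j=J$. We claim that
$$
\mathbb P\big(\Psi_t(X,X'_j)>2a+1\big)\le Ce^{-a/2}\qquad(a\ge0). \tag{11}
$$
For $j=J$ we have $X'_J=X$. The eigenvalues of $L$ are at most $n$, and $t\le1/n$. Hence $\Psi_t(X,X)\le e\,t\,h_t(X,X)/\tau\le e$, which gives (11).

For $j<J$, consider the measure $Q(x,y)=p_{2t}(x,y)/n$ on $U\times U$. On this set $p_{2t}\le1/n+\tau/(2t)\le3\tau/(2t)$. Also $\sum_y|h_\rho(x,y)|\le2$. Thus
$$
\sum Q\psi_\rho\le3\rho/t\qquad(\rho\le t).
$$
For $\rho>t$, extend the sum to $V\times V$ and let $\gamma_i$ range over the nonzero eigenvalues of $L$. Then
$$
\sum Q\,d_\rho\le\frac2n\sum_ie^{-\rho\gamma_i}(1-e^{-2t\gamma_i})
\le\frac{4t}{n\rho}\sum_ie^{-\rho\gamma_i/2}
\le\frac{8t\,\Pi_{\rm avg}}{\rho^2}.
$$
So for every $\rho$ we have $\sum Q\psi_\rho\le3\chi$, where $\chi=\min(\rho/t,t/\rho)$.

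If $j=0$, then $t=n\tau$ and $p_{2t}\ge1/(2n)$ on $U\times U$. The law of $(X,X'_0)$ is therefore at most $8Q$.

If $1\le j<J$, put $q(z)=\sum_{y\in U}p_t(z,y)$. By the Markov property, the law of $(X,X'_j)$ is
$$
\frac1{|U|}\sum_z\frac{p_t(x,z)p_t(z,y)}{q(z)}.
$$
The terms with $q(z)<\sqrt\chi$ have total mass at most $2\sqrt\chi$. The other terms sum to at most $2Q(x,y)/\sqrt\chi$.

In both cases, $\mathbb E\psi_\rho(X,X'_j)\le C\sqrt\chi$. The range $|\log(\rho/t)|\le a$ contributes at most $2a$ to $\Psi_t$. The remaining range contributes at most $Ce^{-a/2}$ in expectation. Markov's inequality proves (11).

Now $\langle v_{j,X},v_{j,X'_j}\rangle$ is an average of the inner products in (10), with $x=X$, $x'=X'_j$, and $y,y'$ drawn independently from $\mu_j$. Likewise, $\|\bar u_j-\bar u_{j-1}\|^2$ is such an average, with $x,x'$ drawn from $\mu_j$ and $y,y'$ from $\mu_{j-1}$. Since $\mathbb E[\mu_j\mid\mathcal F_{j-1}]=\mu_{j-1}$, each pair on the right of (10) has the law of $(X,X'_j)$ or of $(X,X'_{j-1})$. Jensen's inequality and (11) finish the proof. ∎

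We next record two facts about martingales. The first converts small truncated variation into small variance. The second says that a bounded soft maximum has small truncated variation, however many steps it takes.

**Lemma 3.** *(a) If $(N_j)_{j=0}^J$ is a martingale with values in $[-\beta,\beta]$, then for every $\eta>0$,*
$$
\mathbb E(N_J-N_0)^2\le4\eta^2+6\eta\,\mathbb E\,\mathrm{TV}_\eta(N)+2\beta\,\mathbb ES_\eta(N).
$$
*(b) If $A_j\in[0,\beta]$ and $(e^{\lambda A_j})_{j=0}^J$ is a martingale, then $\mathbb E\,\mathrm{TV}_\eta(A)\le e\beta$ for every $\eta\ge2/\lambda$.*

*Proof.* (a) Stop whenever $N$ has moved by at least $2\eta$ since the previous stop, and stop at $J$. By optional stopping, $\mathbb E(N_J-N_0)^2$ is the expected sum of the squared increments between stops. At most one increment is smaller than $2\eta$ in absolute value.

Any other increment $I$, ending at time $T$, satisfies $2\eta\le|I|\le3\eta+(|N_T-N_{T-1}|-\eta)_+$ and $|I|\le2\beta$. Hence
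$$
I^2\le6\eta(|I|-\eta)+2\beta\big(|N_T-N_{T-1}|-\eta\big)_+ .
$$
Summing proves (a).

(b) Stop whenever $A$ has moved by at least $1/\lambda$, and stop at $J$. The sequence $A$ stays within $\eta/2$ of its value at the latest stop. So $\mathrm{TV}_\eta(A)$ is at most the sum of $|I|$ over the increments with $|I|\ge1/\lambda$.

Optional stopping gives $\mathbb E\sum_I(e^{\lambda I}-1)=0$, where the sum is over all increments. Therefore
$$
\mathbb E\sum_I(e^{\lambda I}-1-\lambda I)=\lambda\,\mathbb E(A_0-A_J)\le\lambda\beta .
$$
The function $e^z-1-z$ is nonnegative, and it is at least $|z|/e$ when $|z|\ge1$. This proves (b). ∎

We can now show that the true vector has a small objective value. Expectations in the next lemma are over both the data and the walk.

**Lemma 4.** *If also $r\ge C\log J$, then*
$$
\mathbb E\,\mathrm{TV}_{3\eta}(O+\mu\theta)\le e\beta+\frac4\lambda,
\qquad
\mathbb ES_\eta\big(\mu(Z-\theta)\big)\le\frac1\lambda .
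$$

*Proof.* Define
$$
A_j=\frac1\lambda\log\mathbb E\big[e^{\lambda\theta_X}\,\big|\,\mathcal F_j,\ g+\alpha u_X\big].
$$
The conditioning increases with $j$, so Lemma 3(b) applies to $A$.

Fix $j$, abbreviate $v_y=v_{j,y}$, and put
$$
\ell_y=\exp\Big(\alpha\langle v_y,g+\alpha v_X\rangle-\frac{\alpha^2}2\|v_y\|^2\Big),
\qquad M_j=\sum_y\mu_j(y)\ell_y .
$$
By Bayes' formula, the law of $X$ given $\mathcal F_j$ and $g+\alpha u_X$ is $\mu_j(y)\ell_y/M_j$. Substituting (9) into (2) gives the exact decomposition
$$
O_j+\mu_j\theta=A_j+\frac{\log M_j}{\lambda}+\frac{F_j}\lambda, \tag{12}
$$
where
$$
F_j=\log\sum_y\pi_j(y)e^{\lambda\langle v_y,\Delta\rangle}
$$
and $\pi_j$ is the probability vector proportional to $\mu_j(y)\ell_ye^{\lambda\theta_y}$.

*The term $M_j$.* Given $\mathcal F_j$, the vector $g+\alpha v_X$ has a positive density with respect to the standard Gaussian law, and $M_j$ is this density evaluated at $g+\alpha v_X$. Thus $\mathbb EM_j^{-1}=1$. Integrating out $g$ and using Lemma 2 gives
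$$
\mathbb EM_j=\mathbb E\exp\big(\alpha^2\langle v_{X'_j},v_X\rangle\big)\le2.
$$
Since $z_+\le e^z$, it follows that
$$
\sum_{j=0}^J\mathbb E\big(|\log M_j|-\lambda\eta\big)_+\le3(J+1)e^{-\lambda\eta}\le1. \tag{13}
$$

*The term $F_j$.* Let
$$
\Xi_j=\sum_y\mu_j(y)\ell_y\big(e^{\lambda|\langle v_y,\Delta\rangle|}-1\big).
$$
We have $\pi_j(y)\le e^{\lambda\beta}\mu_j(y)\ell_y/M_j$. Using Jensen's inequality when $F_j<0$, we obtain
$$
|F_j|\le\log\big(1+e^{\lambda\beta}\Xi_j/M_j\big)\le\big(e^{\lambda\beta}\Xi_j/M_j\big)^{1/2}.
$$
For $|a|\le1$, convexity gives $e^{\lambda|a\Delta_e|}-1\le|a|(e^{\lambda_0|\Delta_e|}-1)$. By independence across edges, (7) and (8),
$$
\mathbb E\Big[\ell_y\big(e^{\lambda|\langle v_y,\Delta\rangle|}-1\big)\,\Big|\,\text{walk}\Big]
\le e^{\alpha^2\langle v_y,v_X\rangle}\big(e^{\varepsilon E_{\max}}-1\big).
$$
Hence $\mathbb E\Xi_j\le4\varepsilon E_{\max}$. Cauchy–Schwarz and the assumptions on $r$ now give
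$$
\mathbb E|F_j|\le\big(4E_{\max}e^{r/10^4-r/10^3}\big)^{1/2}\le\frac1{J+1}. \tag{14}
$$
For any sequence $a$,
$$
\mathrm{TV}_{3\eta}(A+a)\le\mathrm{TV}_\eta(A)+2\sum_j(|a_j|-\eta)_+.
$$
Combining this with (12)–(14) and Lemma 3(b) proves the first assertion.

For the second assertion, the $j$th increment of $\mu(Z-\theta)$ is $\langle v,sg+\Delta\rangle$ with $v=\bar u_j-\bar u_{j-1}$. Lemma 2 gives
$$
\mathbb Ee^{\alpha|\langle v,g\rangle|}\le2\,\mathbb Ee^{\alpha^2\|v\|^2/2}\le4.
$$
Also $\mathbb E|\langle v,\Delta\rangle|\le E_{\max}\varepsilon/\lambda_0$ by (7) and (8). Each increment therefore contributes at most
$$
\frac{4e^{-\lambda\eta}+E_{\max}\varepsilon}{\lambda}\le\frac1{\lambda J}
$$
to $\mathbb ES_\eta$. ∎

The next lemma combines these estimates.

**Lemma 5.** *Under the assumptions of Lemma 4,*
$$
\mathbb E\operatorname{var}(\hat\theta-\theta)\le C\beta\eta+4\beta^2\big(1-|U|/n\big).
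$$

*Proof.* Fix $Z$. Then $N_j=\mu_j(\hat\theta-\theta)$ is a martingale with values in $[-\beta,\beta]$, and $\mathbb E_{\rm walk}(N_J-N_0)^2$ is the variance of $\hat\theta-\theta$ under the uniform law on $U$. By the triangle inequality,
$$
\mathrm{TV}_{6\eta}(N)\le\mathrm{TV}_{3\eta}(O+\mu\hat\theta)+\mathrm{TV}_{3\eta}(O+\mu\theta),
$$
$$
S_{6\eta}(N)\le S_\eta\big(\mu(Z-\hat\theta)\big)+S_\eta\big(\mu(Z-\theta)\big).
$$
Apply Lemma 3(a) with $6\eta$ in place of $\eta$, and use $\Phi(\hat\theta)\le\Phi(\theta)$. This gives
$$
\mathbb E_{\rm walk}(N_J-N_0)^2\le144\eta^2+72\,\Phi(\theta).
$$
If $\eta\le\beta$, Lemma 4 bounds the expectation of the right side by $C\beta\eta$. If $\eta>\beta$, the left side is at most $\beta^2\le\beta\eta$. Finally, each vertex outside $U$ contributes at most $4\beta^2/n$ to $n^{-1}\|\hat\theta-\theta-N_0\mathbf 1\|^2$. ∎

**Proof of (4) and (5).** Both bounds are trivial when $k\le Cb\Lambda$, so we may assume $r\ge C\log J$. By definition,
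$$
\eta\le C\Lambda\big(\sqrt{b\tau/k}+b\beta/k\big).
$$
Lemma 5 and Lemma A.1 give
$$
\mathbb E\sin^2(\widehat W,w)\le Cb^4\Big(1-\frac{|U|}n+\Lambda\sqrt{\frac\tau k}+\frac\Lambda k\Big).
$$
Taking $\tau=2\Pi_{\max}$ gives $U=V$ and proves (4).

Bound (5) is trivial if $k<8\Lambda^2\Pi_{\rm avg}$. Otherwise take
$$
\tau=\min\big\{2\Pi_{\max},\ (k\,\Pi_{\rm avg}^2/\Lambda^2)^{1/3}\big\}\ge2\Pi_{\rm avg}.
$$
If the first entry is the minimum, then $U=V$. If the second is, use $1-|U|/n\le\Pi_{\rm avg}/\tau$. In both cases (5) follows. ∎

**Proof of (6).** Let
$$
a_{xy}=(Z_x-\theta_x)-(Z_y-\theta_y)=\langle u_x-u_y,sg+\Delta\rangle.
$$
Our assumption on $r$ gives $\lambda_0\ge8$ and $E_{\max}^2\varepsilon\le s^4\le1$. By (8), $\mathbb E\Delta_e^4\le\varepsilon$ and $\mathbb Ee^{8|\Delta_e|}\le1+\varepsilon$. The current $u_x-u_y$ has at most $E_{\max}$ nonzero entries, each at most $1$ in absolute value. Cauchy–Schwarz therefore yields
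$$
\mathbb Ea_{xy}^4\le Cs^4\Omega_{xy}^2,\qquad
\mathbb Ee^{4|a_{xy}|}\le Ce^{16s^2\Omega_{xy}}. \tag{15}
$$

For the first term in (6), we may assume $s^2\Omega_{\max}\le1$. Fix a vertex $y$. Since $(e^a-1)^2\le a^2e^{2|a|}$, (15) gives
$$
\mathbb E\sin^2(e^Z,w)\le\sum_x\frac{w_x^2}{\|w\|^2}\,\mathbb E(e^{a_{xy}}-1)^2\le Cs^2\Omega_{\max}.
$$

For the second term, let $\tilde\theta$ minimize $\operatorname{var}(Z-\vartheta)$ over $\vartheta\in[0,\beta]^n$. Then
$$
\mathbb E\operatorname{var}(\tilde\theta-\theta)\le4\,\mathbb E\operatorname{var}(Z-\theta)
=\frac2{n^2}\sum_{x,y}\mathbb Ea_{xy}^2\le Cs^2\Omega_{\rm avg}.
$$
Lemma A.1 and $s^2\le Cb/k$ complete the proof. ∎

## 3 Conclusion

With bounded skewness, resistance does not determine the minimax error of learning from pairwise comparisons. Peak resistance gives a second bound on every graph. On binary trees and two-dimensional grids, this bound is nearly sharp until $k$ reaches order $\log^2n$, where the resistance rate takes over.

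Several questions remain. Our upper and lower bounds differ by a factor $\log\log n$, and the lower bounds concern particular families of graphs. We do not claim that the exponent $1/3$ in (5), or the powers of $b$ in (4) and (5), are optimal. The program (3) is convex, but we have not analyzed its running time.

## A Supplementary Information: relation between error criteria

**Lemma A.1.** *If $\theta,\theta'\in[0,\beta]^n$, then $\sin^2(e^{\theta'},e^\theta)\le b^2\operatorname{var}(\theta'-\theta)$. If $\theta,\theta'\in[-\frac13,\frac13]^n$, then $\sin^2(e^{\theta'},e^\theta)\ge c\operatorname{var}(\theta'-\theta)$.*

*Proof.* Recall that $|\sin(x,y)|=\min_\gamma\|\gamma x-y\|/\|y\|$.

For the first assertion, let $a$ be the mean of $\theta'-\theta$. By symmetry we may assume $a\ge0$. All entries of $e^{\theta'-a}$ and $e^\theta$ are at most $b$, so $\|e^{\theta'-a}-e^\theta\|\le b\|\theta'-a-\theta\|$. Also $\|e^\theta\|^2\ge n$.

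For the second assertion, the optimal $\gamma$ is a weighted average of the ratios $e^{\theta_x-\theta'_x}$, so it lies in $[\frac12,2]$. The entries of $\gamma e^{\theta'}$ and $e^\theta$ then lie in $[\frac14,4]$, where the logarithm is Lipschitz. Also $\|e^\theta\|^2\le2n$. ∎

## B Supplementary Information: proof of Theorem 2

### B.1 Peak resistance of the examples

On the grid, the normalized cosine eigenvectors have squared entries at most $4/n$. The eigenvalue with frequencies $(i,j)$ is at least $4(i^2+j^2)/n$. Hence
$$
h_t(x,x)\le\frac4n\sum_{(i,j)\ne(0,0)}e^{-4t(i^2+j^2)/n}\le\frac Ct,
$$
so $\Pi_{\max}\le C$. The sum decays exponentially in $t/n$ for $t\ge n$, and $h_t(x,x)\le1$. Integrating in $t$ gives $\Omega_{\max}\le C\log n$.

On $T(D,m)$, we have $\Omega_{\max}=2mD$. To bound $\Pi_{\max}$, we use Nash's method [13]. We claim that, for every mean-zero $f$ and every $\sigma>0$,
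$$
\|f\|^2\le C\big(m\sigma\,\mathcal E(f)+\|f\|_1^2/\sigma\big). \tag{16}
$$
This is immediate for $\sigma\le1$. For $1<\sigma\le m$, cut each subdivided edge into segments with between $\lfloor\sigma\rfloor$ and $2\lfloor\sigma\rfloor$ edges. Apply the path Poincaré inequality, whose constant is $C\sigma^2$, to each segment. Each vertex lies in at most three segments, so (16) follows.

Now let $\sigma=m2^i$ with $1\le i\le D$. Consider the subtrees $T_a$ rooted at the branching vertices $a$ of generation $D-i$. Their sizes are comparable to $\sigma$. Let $n_e$ be the number of vertices below edge $e$. Along any downward path in $T_a$, we have $\sum_e\sqrt{n_e}\le Cm\sqrt\sigma$. Cauchy–Schwarz gives
$$
\sum_{x\in T_a}(f_x-f_a)^2\le Cm\sqrt\sigma\sum_{e\in T_a}\sqrt{n_e}\,(\nabla_ef)^2
\le Cm\sigma\sum_{e\in T_a}(\nabla_ef)^2, \tag{17}
$$
where $\nabla_ef$ is the difference of $f$ across $e$. Comparing $f_a$ with the mean of $f$ on $T_a$, we see that
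$$
\sum_a\Big(\sigma f_a^2+\sum_{x\in T_a}f_x^2\Big)
$$
is bounded by the right side of (16).

From a vertex $x$ above these subtrees, descend by fair choices until a root $a$ is reached. Let $\phi_x(e)$ be the probability of using $e$. Geometric summation gives
$$
\sum_e\phi_x(e)^{3/2}\le Cm,\qquad
\sum_x\phi_x(e)^{1/2}\le Cm,\qquad
\sum_x\mathbb P_x(\text{reach }a)\le Cm .
$$
By Cauchy–Schwarz,
$$
f_x^2\le2\,\mathbb E_xf_a^2+Cm\sum_e\phi_x(e)^{1/2}(\nabla_ef)^2.
$$
These vertices therefore contribute at most $Cm\sum_af_a^2+Cm^2\mathcal E(f)$ to $\|f\|^2$. Since $m\le\sigma$, this proves (16) for $\sigma=m2^i$.

Intermediate values of $\sigma$ only change the constant. For $\sigma>m2^D$, use (17) with $i=D$ and the fact that $f$ has mean zero.

Apply (16) to $f=h_t(x,\cdot)$. Here $\|f\|_1\le2$, and $y(t)=\|f\|^2=h_{2t}(x,x)$ satisfies $y'=-2\mathcal E(f)$. Taking $\sigma$ to be a large constant times $1/y$ gives $y^2\le-Cm\,y'$. Hence $y(t)\le Cm/t$, and $\Pi_{\max}\le Cm$.

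### B.2 The lower bound in part (a)

We construct $D$ layers of mutually orthogonal, mean-zero functions $f:V\to[-1,1]$ with three properties:

- functions in the same layer have disjoint supports;
- $\mathcal E(f)\le C/m$ for every $f$;
- $\sum_f\|f\|^2\ge cn$ in each layer.

On $T(D,m)$, take one function for each branching vertex. It rises linearly from $0$ to $1$ along the path to the left child and equals $1$ below that child. It takes the opposite values on the right and vanishes elsewhere. The layers are the generations. Each function has energy $2/m$ and is constant on the support of every function in a later layer, which gives orthogonality. The last generation of paths gives the third property.

On the grid, take a subsquare of side $4^D$. For layer $i\in\{1,\dots,D\}$, tile it by squares of side $4^i$. Let $\varphi$ be piecewise linear, with values $0,\frac12,-1,\frac12,0$ at $0,\frac14,\frac12,\frac34,1$. For each square, define in local coordinates
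$$
f(x_1,x_2)=\varphi\Big(\frac{x_1-1/2}{4^i}\Big)\,\varphi\Big(\frac{x_2-1/2}{4^i}\Big),
\qquad1\le x_1,x_2\le4^i,
$$
and let $f$ vanish outside the square. Then $\mathcal E(f)\le C$ and $\|f\|^2\ge c\,16^i$. Each factor is symmetric and sums to zero, so it is orthogonal to affine functions. On every smaller square of the tilings, $f$ is a product of affine functions. This gives orthogonality.

In both cases,
$$
\operatorname{tr}L^\dagger\ge\sum_f\frac{f^TL^\dagger f}{\|f\|^2}\ge\sum_f\frac{\|f\|^2}{\mathcal E(f)}\ge cnmD,
$$
so $\Omega_{\rm avg}\ge cmD$.

We now use Assouad's method. For a small constant $c_0\le1/3$, set
$$
a=c_0\min(1,\sqrt{m/k}),\qquad q=\min\big(D,\lfloor1/(3a)\rfloor\big).
$$
Let $\theta=a\sum_fz_ff$, where the sum is over $q$ layers and the $z_f$ are independent uniform signs. Then $\|\theta\|_\infty\le1/3$, so the skewness is less than $2$.

Changing the log-odds of one comparison by $x$ costs at most $x^2/8$ in Kullback–Leibler divergence. Flipping $z_f$ therefore costs at most $ka^2\mathcal E(f)/2\le1/2$. By Pinsker's inequality, every estimate of $z_f$ has the wrong sign with probability at least $1/4$. By orthogonality, every estimator $\theta'$ satisfies
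$$
\mathbb E\operatorname{var}(\theta'-\theta)\ge\frac{a^2}{4n}\sum_f\|f\|^2\ge cqa^2
\ge c\min\Big\{1,\sqrt{\frac mk},\frac{mD}k\Big\}.
$$
Given any $\widehat W$, choose $\theta'\in[-\frac13,\frac13]^n$ to minimize $|\sin(\widehat W,e^{\theta'})|$. The triangle inequality gives $|\sin(e^{\theta'},e^\theta)|\le2|\sin(\widehat W,e^\theta)|$. Lemma A.1 completes the proof. ∎

### B.3 Part (b)

Let $n=\lceil b^2\rceil$, and attach one leaf to a clique on $n-1$ vertices. Then $\Omega_{\max}\le2$ and $\Omega_{\rm avg}\le C/n$.

Give each clique vertex weight $1$. Give the leaf weight $b$ or $be^{-a}$, where $a=c_0\sqrt{b/k}$. The Kullback–Leibler divergence between the two experiments is at most $Cka^2/b$, which is at most $1/2$ for small $c_0$.

In an orthonormal basis of their span, the two weight vectors are $(\sqrt{n-1},b)$ and $(\sqrt{n-1},be^{-a})$. Since $\sqrt{n-1}$ is comparable to $b$, the sine of their angle is at least $ca$. Le Cam's two-point argument gives $\mathcal R(G,b,k)\ge cb/k$. ∎

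## C Supplementary Information: proof of Lemma 1

Fix an edge with winning probability $p$, and put $x=\log(p/(1-p))\in[-\beta,\beta]$.

**Additive noise with a known law.** For the analysis, extend the $k$ outcomes to an infinite independent sequence. Place the outcomes at the arrival times of an independent unit-rate Poisson process. Wins and losses then form independent Poisson processes of rates $p$ and $1-p$.

Let $T_+$ and $T_-$ be the times of the $r$th win and the $r$th loss. Then $pT_+$ and $(1-p)T_-$ are independent Gamma variables of shape $r$. Hence
$$
\log(T_-/T_+)=x+\xi,
$$
where, for $|\operatorname{Re}\zeta|<r$,
$$
\mathbb Ee^{\zeta\xi}=\frac{\Gamma(r+\zeta)\Gamma(r-\zeta)}{\Gamma(r)^2}
=\prod_{j\ge r}\Big(1-\frac{\zeta^2}{j^2}\Big)^{-1}.
$$
Both $kp$ and $k(1-p)$ are at least $2r$. By Chernoff's inequality, the first $k$ outcomes contain $r$ wins and $r$ losses except with probability at most $2e^{-r/4}$.

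**A nearly positive kernel.** On the strip $|\operatorname{Re}\zeta|\le r/2$, define
$$
K(\zeta)=\frac{s^2\zeta^2}2+\sum_{j\ge r}\big[\log(1-\zeta/j)+\log(1+\zeta/j)\big].
$$
This function is even, is real on the real axis, and satisfies
$$
|K''(\zeta)-s^2|\le2\sum_{i\ge0}(r/2+i)^{-2}\le\frac{12}r=\frac{s^2}{10}.
$$
Thus, for real $y,\omega$ with $|y|\le r/2$,
$$
K(y+i\omega)=K(y)+i\omega K'(y)-\frac{s^2\omega^2}2+\varrho(y,\omega),
\qquad|\varrho|\le\frac{s^2\omega^2}{20}.
$$
Define the real even function
$$
\kappa(z)=\frac1{2\pi}\int_{\mathbb R}e^{K(i\omega)-i\omega z}\,d\omega .
$$
The Gaussian decay in the strip allows us to shift the contour, which gives
$$
\kappa(z)=\frac{e^{K(y)-yz}}{2\pi}\int_{\mathbb R}e^{i\omega(K'(y)-z)-s^2\omega^2/2+\varrho(y,\omega)}\,d\omega. \tag{18}
$$

We have $K'(r/2)\ge0.9s^2r/2=54$. For $|z|\le54$, we can therefore choose $y$ with $K'(y)=z$. Since $|e^\varrho-1|\le e^{|\varrho|}-1$, the integral in (18) differs from $\sqrt{2\pi}/s$ by at most $(0.9^{-1/2}-1)\sqrt{2\pi}/s$. Hence $\kappa(z)>0$.

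For $|z|>54$, take $y=\pm r/2$ with the sign of $z$. Since $K(r/2)\le15r$,
$$
|\kappa(z)|\le\frac{e^{15r-r|z|/2}}{s\sqrt{1.8\pi}}.
$$
So $\kappa$ is integrable, and its negative part has mass at most $e^{-12r}$.

By Fourier inversion, $\int\kappa=1$, and the convolution of $\kappa$ with the law of $\xi$ is $N(0,s^2)$. Draw $\xi'$ independently from the normalized positive part of $\kappa$. The law of $\xi+\xi'$ is within $e^{-12r}$ of $N(0,s^2)$ in total variation. We can therefore couple it with a standard Gaussian $g$ so that $\mathbb P(\xi+\xi'\ne sg)\le e^{-12r}$.

**The rule.** If the $k$ outcomes contain at least $r$ wins and $r$ losses, let $Y$ be $\log(T_-/T_+)+\xi'$, clipped to $[-\beta-1,\beta+1]$. Otherwise let $Y=0$. This rule does not use $p$. Carry out the rule and the coupling independently on every edge.

Put $\Delta=Y-x-sg$. Then $|\Delta|\le2\beta+1+s|g|$, and
$$
\mathbb P(\Delta\ne0)\le2e^{-r/4}+e^{-12r}+\mathbb P(s|g|>1)\le5e^{-r/240}.
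$$
By Cauchy–Schwarz, the left side of (8) is at most
$$
\mathbb P(\Delta\ne0)^{1/2}\,e^{\lambda_0(2\beta+1)}\big(\mathbb Ee^{4\lambda_0s|g|}\big)^{1/2}
\le\sqrt{10}\,\exp\Big(-\frac r{480}+\lambda_0(2\beta+1)+4\lambda_0^2s^2\Big).
$$
Since $\beta\ge\log2$, the last two terms in the exponent total at most $4\cdot10^{-4}r$. The bound is therefore at most $e^{-r/1000}$ once $r$ exceeds an absolute constant. ∎
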